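# On the Equivalence of Monotone Evolvability and Large-Margin Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolvability, a hypothesis approaches a target function through random mutation and selection. With real-valued hypotheses and the quadratic loss, this process can learn everything that is learnable from statistical queries. The known simulations, however, allow fitness to deteriorate along the way. It has been open which classes can evolve *monotonically*, from any starting point and under any distribution. We answer this question for deterministic hypotheses: a class evolves strictly monotonically if and only if it can be represented by halfspaces with an inverse polynomial margin. The equivalence preserves computational efficiency. For classes closed under negation, and samples large enough for the selection tolerance, it also holds when fitness is only required never to fall below its initial value. In particular, decision lists, and even halfspaces in three dimensions, cannot evolve monotonically. We then show that it matters that one set of representations serves all accuracies. If this set may depend on the accuracy, decision lists evolve strictly monotonically in polynomial time, and polynomially many mutations suffice for every class with large monochromatic rectangles.

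## 1 Introduction

Valiant (2009) proposed to study evolution as a restricted form of learning. An organism computes a hypothesis, and its fitness measures how well this hypothesis agrees with an unknown target under an unknown distribution. In each generation, a mutation algorithm proposes a few variants, and one of them survives on the basis of its empirical fitness. The mutation algorithm never sees an example. A class of targets is evolvable if this process reaches a good hypothesis with polynomial resources, wherever it starts.

The power of the basic model is well understood. With the quadratic loss, it equals that of statistical query (SQ) learning (Feldman, 2009). The algorithms behind this equivalence rely on selection tolerating harmful mutations, and they may give up fitness in order to restart. This is hard to justify biologically, and it has motivated the study of *monotone* evolution, where such losses are forbidden. Feldman (2012) showed that over any fixed distribution, every SQ learnable class evolves monotonically, and left open whether this extends to unknown distributions. He later showed that halfspaces with an inverse polynomial margin evolve monotonically under all distributions, as does any class that embeds into them (Feldman, 2011). This left a wide gap between large-margin classes and SQ learnable ones, containing for example decision lists.

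In this paper we close the gap, and show that a margin is necessary as well as sufficient. No choice of representations or mutations, however complicated, can do substantially more than a perceptron-like rule applied to fixed random features.

The scope of this statement should be kept in mind. Our hypotheses are functions into $[-1,1]$, scored by the quadratic loss. Mutation and selection are random, but we do not treat hypotheses that toss coins when they are evaluated. Our lower bounds do not restrict computation, and use no complexity assumptions.

Section 3 contains the characterization. Given any monotone evolution algorithm, we construct a distribution over features by running its mutations without any data. We then prove that these features correlate with every target, under every distribution. The main point is that a hypothesis with values away from $\pm1$ can be made to look optimal, by reweighting a distribution on which the target is hard to detect. A monotone algorithm for a class without a margin must therefore keep its hypotheses almost Boolean on such distributions, and then selection tells it nothing.

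Section 4 examines the limits of this argument. It uses the same representations at two different accuracies, as the standard definition permits. For ordinary evolvability, letting the representations depend on the accuracy makes no difference (Feldman, 2008; Kanade et al., 2010). For monotone evolution, we show that it makes an exponential difference. In the relaxed model we give a simple efficient algorithm for decision lists, and a general one for classes with large monochromatic rectangles.

The work closest to ours is that of Feldman (2011, 2012), and the sufficiency half of our characterization is essentially his. For Boolean hypotheses, Feldman (2008) showed that even weak distribution-independent evolvability requires a low-weight threshold representation. The last step of our lower bound follows his reasoning, which by itself fails for real-valued hypotheses. Strict monotonicity was defined by Kanade et al. (2010), following Michael (2012), who evolved decision lists under the uniform distribution. Kanade et al. also showed that in the Boolean model, allowing an inverse polynomial drop in fitness recovers all evolvable classes. Reweighting by the residual is standard in boosting, and Chen et al. (2020) use a related reweighting to connect evolvability with Massart noise. Other impossibility results, such as that of Foroughmand-Araabi and Goliaei (2026) for monotone DNF, go through SQ hardness, and so cannot apply to the classes considered here. Finally, Section 4 uses three existing techniques: rescaling a predictor's output to make a path descend (Safran and Shamir, 2016), peeling off monochromatic sets (Rivest, 1987; Impagliazzo and Williams, 2010), and fitting the input distribution by multiplicative weights (Feldman, 2017).

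## 2 Preliminaries and Notation

Let $X$ be a finite domain with $|X|\ge2$, and let $C$ be a class of functions $f:X\to\{-1,1\}$. Both are indexed by a parameter $n$, and $\ln|X|$ and $\ln|C|$ are at most polynomial in $n$. For a distribution $\mu$, we write $\mu(\psi)$ for the expectation of a function $\psi$.

### 2.1 Evolution Algorithms

A *hypothesis* is a function $r:X\to[-1,1]$. Its loss with respect to a target $f$ and a distribution $D$ is
$$L(r)=L_{f,D}(r)=\mathbb E_D\big[(f-r)^2\big].$$

We follow the formulation of Feldman (2011), up to constant factors in the parameters. An *evolution algorithm* consists of a countable set $R$ of representations, each computing a hypothesis, and a randomized mutator $M(r,\epsilon)$ with values in $R$. Different representations may compute the same hypothesis. For each accuracy $\epsilon\in(0,1)$, the algorithm specifies a number of generations $g$, a pool size $p$, a sample size $s$ and a tolerance $t$.

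In a generation with parent $r$, a pool of $p$ candidates is drawn independently from $M(r,\epsilon)$. The parent and the candidates receive empirical losses $\hat L$, each computed from $s$ fresh examples. These examples may be shared or drawn separately. A candidate $h$ is *beneficial* if $\hat L(h)\le\hat L(r)-t$, and *neutral* if $|\hat L(h)-\hat L(r)|<t$. The survivor is the first beneficial candidate in the pool, or the first neutral one if none is beneficial. If there is neither, the run dies. The order of the pool is uniformly random, so this is the same as the usual rule of choosing in proportion to frequency.

### 2.2 Monotonicity

**Definition 1.** An algorithm evolves $C$ *monotonically* if for all $\epsilon$, all $f\in C$, all $D$ and all $r_0\in R$, with probability at least $1-\epsilon$ it produces survivors $r_1,\dots,r_g$ such that $L(r_g)\le\epsilon$ and
$$L(r_i)\le L(r_0)\quad\text{for all } i.$$
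It evolves $C$ *strictly monotonically* if the displayed condition is replaced, for some $\lambda=\lambda(n,\epsilon)>0$, by
$$L(r_i)\le L(r_{i-1})-\lambda\quad\text{whenever } L(r_{i-1})>\epsilon.$$

The algorithm has *complexity* $T(\epsilon)$ if $g,p,s,1/t,1/\epsilon$, and in the strict case $1/\lambda$, are all at most $T(\epsilon)$. It is *polynomial* if $T(\epsilon)\le\mathrm{poly}(n,1/\epsilon)$. It is *efficient* if, in addition, polynomial time suffices to compute its parameters, to generate some representation, and to mutate and evaluate a given one.

For the non-strict notion, we ask that sampling error be smaller than the tolerance. No such assumption is needed for the strict notion.

**Assumption 1.** The sample size satisfies $s\ge128\,t^{-2}\ln\big(200g(p+1)\big)$.

Call a run *accurate* if all of its empirical losses differ from the true ones by less than $t/4$. By Hoeffding's inequality, Assumption 1 makes a run accurate with probability at least $0.99$. In an accurate run, a candidate whose loss is within $t/2$ of its parent's is neutral.

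Our algorithms are all obtained from the following version of a standard lemma (Feldman, 2012; Kanade et al., 2010), proved in Appendix A.1.

**Lemma 1.** *Fix $\epsilon$ and $\eta\in(0,1]$. Let $M_0$ be a randomized map from $R$ to $R$. Suppose that for all $f\in C$, $D$ and $r\in R$ with $L(r)>\epsilon$,*
$$\mathbb P\big[L(M_0(r))\le L(r)-\eta\big]\ge\eta .$$
*Then at accuracy $\epsilon$, the class $C$ evolves both monotonically and strictly monotonically, by an algorithm of complexity $\mathrm{poly}(1/\eta,1/\epsilon)$ that satisfies Assumption 1.*

### 2.3 Margins and Random Features

**Definition 2.** The *margin* $\mathrm{mar}(C)$ is the largest $\gamma$ for which there are vectors $w_f$ and $v_x$ in the unit ball of a Hilbert space with $f(x)\langle w_f,v_x\rangle\ge\gamma$ for all $f\in C$ and $x\in X$.

A *feature distribution* is a discrete distribution $\Phi$ over functions $\phi:X\to[-1,1]$. It is *efficient* if its features can be sampled and evaluated in time $\mathrm{poly}(n)$. Define
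$$\mathrm{cor}_{f,D}(\Phi)=\mathbb E_{\phi\sim\Phi}\big|\mathbb E_D[f\phi]\big|,\qquad \mathrm{cor}_C(\Phi)=\min_{f\in C,\,D}\mathrm{cor}_{f,D}(\Phi).$$
The two notions are related as follows (cf. Linial and Shraibman, 2009). A proof appears in Appendix A.2.

**Lemma 2.** *Every $\Phi$ satisfies $\mathrm{cor}_C(\Phi)\le\mathrm{mar}(C)$, and some $\Phi$ satisfies $\mathrm{cor}_C(\Phi)\ge\mathrm{mar}(C)/2$.*

## 3 Arbitrary Classes: Monotone Evolution Requires a Margin

Our main theorem bounds the margin of a class in terms of the complexity of any monotone algorithm for it.

**Theorem 1.** *Suppose that an algorithm of complexity $T$ satisfies one of the following:*

*(a) It evolves $C$ strictly monotonically.*

*(b) It evolves $C$ monotonically, Assumption 1 holds, and $C$ is closed under negation.*

*Let $T_0=T(1/8)$ and $T_1=T\big(1/(80T_0)\big)$. Then there is a feature distribution $\Phi$ such that*
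$$\mathrm{mar}(C)\ \ge\ \mathrm{cor}_C(\Phi)\ \ge\ \frac1{50\,T_1^5}.$$
*In case (a), if the algorithm is efficient then so is $\Phi$.*

To see where the difficulty lies, write
$$L(r)=2-2\,\mathbb E_D[fr]-\mathbb E_D[1-r^2].\tag{1}$$
When the margin is small, there are pairs $(f,D)$ for which the correlation term is negligible for all the hypotheses that an algorithm is likely to try without guidance. The last term still reveals information about $D$. This is how non-monotone algorithms simulate statistical queries. The next lemma shows that a monotone algorithm cannot use this term without also finding a correlation.

**Lemma 3.** *Assume (a) or (b), and let $\beta\in(0,1]$. For every $r\in R$ there is a feature distribution $\Phi_r$ such that for all $f\in C$ and all $D$ of full support,*
$$\mathbb E_D[1-r^2]\ge\beta\quad\Longrightarrow\quad \mathrm{cor}_{f,D}(\Phi_r)\ge\frac1{40000\,T(\beta/8)^3}.$$

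Informally, suppose that the labels look like fair coins under $D$. After reweighting $D$ by $1+fr$, they look like coins with mean $r(x)$. Then $r$ appears to be the best possible predictor, although its loss is of order $\beta$ or more. Since $r$ is a legal starting point, the algorithm has to leave it without harm, and the mutations that do so must correlate with $f$. In case (b), we must also exclude a long sequence of imperceptible mutations. We do this by coupling the runs for $f$ and $-f$, and showing that the first change to the hypothesis harms one of them. Lemma 3 and Theorem 1 are proved in Appendices B.1 and B.2.

Together with a random-feature version of the algorithm of Feldman (2011), we obtain the characterization.

**Theorem 2.** *For every class $C$, the following are equivalent:*

1. *$\mathrm{mar}(C)\ge1/\mathrm{poly}(n)$.*
2. *Some polynomial algorithm evolves $C$ strictly monotonically.*
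3. *Some polynomial algorithm satisfying Assumption 1 evolves $C\cup(-C)$ monotonically.*

*Moreover, an efficient algorithm evolves $C$ strictly monotonically if and only if $\mathrm{cor}_C(\Phi)\ge1/\mathrm{poly}(n)$ for some efficient $\Phi$.*

The proof is in Appendix B.3.

Lower bounds for specific classes now follow from communication complexity. The margin of $C$ is within a constant factor of the discrepancy of the matrix $(f(x))_{f,x}$ (Linial and Shraibman, 2009). This discrepancy is at most:

- $2^{-\Omega(n^{1/3})}$ for decision lists on $\{0,1\}^n$ (Buhrman et al., 2007);
- $2^{-\Omega(n)}$ for halfspaces on $\{0,1\}^n$ (Sherstov, 2021);
- $2^{-\Omega(n)}$ for homogeneous halfspaces on a certain set of $2^n$ points in $\mathbb R^3$ (Hatami et al., 2020).

We take all halfspaces whose boundary avoids the domain, so that the three classes are closed under negation.

**Corollary 1.** *Suppose that an algorithm evolves one of these classes strictly monotonically, or monotonically under Assumption 1. If its complexity is at most $(K/\epsilon)^c$ for a constant $c$ and some $K=K(n)\ge2$, then $K\ge2^{\Omega(n^{1/3})}$ for decision lists, and $K\ge2^{\Omega(n)}$ for the other two classes.*

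Indeed, the hypothesis gives $T_1\le K^{O(1)}$, and Theorem 1 applies. Decision lists and halfspaces on the cube are efficiently SQ learnable (Kearns, 1998; Blum et al., 1998). Thus the equivalence between monotone evolvability and SQ learning, which holds for each fixed distribution, fails for unknown distributions already at decision lists.

## 4 Representations That Depend on the Accuracy

The proof of Theorem 1 takes a hypothesis that arises at accuracy $1/8$, and uses it as a starting point at a much finer accuracy. We now consider the relaxed model in which each $\epsilon$ has its own set $R_\epsilon$, and the algorithm must succeed from every $r_0\in R_\epsilon$. Hypotheses are still deterministic, and the distribution is still arbitrary. We show that a margin is then no longer necessary.

A *patch* is a pair $(S,b)$ with $S\subseteq X$ and $b\in\{-1,1\}$. It is *valid* for $f$ if $f=b$ throughout $S$. Overwriting a classifier with a valid patch creates no new mistakes, so progress amounts to finding a valid patch that contains many of the current mistakes. We formalize a local search for such a patch.

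**Definition 3.** Let $\eta\in(0,1]$. An *$(\eta,K)$-patch search* for $C$ is a finite set of states. Each state $z$ has a score function $\psi_z:X\to[0,1]$, a list of at most $K$ neighboring states, and a nonempty list of at most $K$ patches. For every $f\in C$, every distribution $\mu$ on $X$ and every state $z$, one of the following must hold:

(i) Some neighbor $z'$ of $z$ satisfies $\mu(\psi_{z'})\ge\mu(\psi_z)+\eta$.

(ii) Some patch $(S,b)$ of $z$ is valid for $f$ and satisfies $\mu(S)\ge\eta$.

**Lemma 4.** *If $C$ has an $(\eta,K)$-patch search, then with accuracy-dependent representations it evolves both monotonically and strictly monotonically. The algorithm satisfies Assumption 1 and has complexity $\mathrm{poly}(K,1/\eta,1/\epsilon)$.*

The hypotheses have the form $(1-\alpha\psi_z)\,c$, where $c$ is a Boolean classifier and $\alpha$ is small. A step of the search leaves all predicted labels unchanged, and only rescales the output. Shrinking the output helps to first order on mistakes, and costs only to second order elsewhere. Hence every step that raises the score on the mistakes lowers the loss. This requires $\alpha$ to be small compared with $\epsilon$, which is why $R_\epsilon$ depends on $\epsilon$. The details are in Appendix B.4.

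### 4.1 Decision Lists

A decision list is a sequence of literals, each with a label, followed by a default label. It outputs the label of the first literal that the input satisfies, or the default if there is none.

**Theorem 3.** *With accuracy-dependent representations, decision lists on $\{0,1\}^n$ evolve both monotonically and strictly monotonically, by an efficient algorithm that satisfies Assumption 1.*

The states of the search are subcubes, and the score rewards a subcube for being small while containing many mistakes. The proof is in Appendix B.5. Together with Corollary 1, this determines the status of decision lists in both models.

### 4.2 Classes With Large Monochromatic Rectangles

We say that $C$ has *$\rho$-rectangles* if for all distributions $\mu$ on $X$ and $\nu$ on $C$, some patch $(S,b)$ with $\mu(S)\ge\rho$ is valid for a set of targets of $\nu$-measure at least $\rho$.

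**Theorem 4.** *If $C$ has $\rho$-rectangles, then with accuracy-dependent representations it evolves both monotonically and strictly monotonically. The algorithm satisfies Assumption 1 and has complexity $\mathrm{poly}(\ln|X|,\ln|C|,1/\rho,1/\epsilon)$.*

Here a state is a model of the distribution of mistakes, and its score is the log-likelihood. A valid patch that is large under the model either contains many mistakes, or shows how to improve the model. The proof is in Appendix B.6. We make no claim about the running time of this algorithm.

As an example, Alon et al. (2005) show that any two finite multisets in $\mathbb R^d$ contain sub-multisets, each of relative size at least $2^{-d-1}$, between which the inner products are all nonnegative or all negative. Approximating $\mu$ and $\nu$ by rational distributions, we see that homogeneous halfspaces on any finite subset of $\mathbb R^d$ have $2^{-d-1}$-rectangles. So Theorem 4 gives polynomial complexity for $d=O(\log n)$, whatever the margin. In particular, the three-dimensional class of Corollary 1 has polynomial complexity in the relaxed model, while requiring $K\ge2^{\Omega(n)}$ in the standard one. We do not know an exact characterization for the relaxed model.

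## A Proofs of Preliminary Lemmas

### A.1 Proof of Lemma 1

Set
$$t=\frac\eta2,\quad g=\Big\lceil\frac{16}\eta\Big\rceil,\quad q=\frac\epsilon{3g},\quad p=\Big\lceil\frac{\ln(3g/\epsilon)}{q\eta}\Big\rceil,\quad s=\Big\lceil\frac{128}{t^2}\ln\frac{200g(p+1)}\epsilon\Big\rceil .$$
The mutator returns $M_0(r)$ with probability $q$, and $r$ itself otherwise. Each of the following events fails with probability at most $\epsilon/3$:

- The run is accurate.
- The first candidate of every pool is the parent.
- Whenever the parent's loss exceeds $\epsilon$, the pool contains a candidate that lowers it by at least $\eta$.

Suppose that all three hold. Every beneficial candidate lowers the true loss by at least $t/2=\eta/4$. If no candidate is beneficial, the parent survives. So the loss never increases.

While the loss exceeds $\epsilon$, the candidate in the third event has empirical gain at least $\eta-t/2\ge t$. It is therefore beneficial, and the loss drops by at least $\lambda=\eta/4$. Since $L(r_0)\le4$, we get $L(r_g)\le\epsilon$. ∎

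### A.2 Proof of Lemma 2

Let $\gamma=\mathrm{cor}_C(\Phi)$ and fix $f\in C$. Then
$$\min_D\max_{w}\ \mathbb E_{x\sim D}\Big[f(x)\,\mathbb E_{\phi\sim\Phi}[w(\phi)\phi(x)]\Big]\ge\gamma,$$
where $w$ ranges over functions into $[-1,1]$. The objective is bilinear and continuous, and both sets are convex and compact. By the minimax theorem, a single $w_f$ satisfies $f(x)\mathbb E_\phi[w_f(\phi)\phi(x)]\ge\gamma$ for all $x$. Both $w_f$ and $v_x:\phi\mapsto\phi(x)$ lie in the unit ball of $L^2(\Phi)$, which proves the first claim.

For the second, take vectors attaining the margin. Grothendieck's inequality holds with a constant below $2$. In its dual form, it gives jointly distributed signs $(a_f)_{f\in C}$ and $(\phi(x))_{x\in X}$ with $\mathbb E[a_f\phi(x)]=\langle w_f,v_x\rangle/2$. Hence, for all $f$ and $D$,
$$\mathbb E\big|\mathbb E_D[f\phi]\big|\ \ge\ \mathbb E\big[a_f\,\mathbb E_D[f\phi]\big]\ \ge\ \mathrm{mar}(C)/2.\qquad∎$$

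## B Proofs of the Main Results

When $f$ and $D$ are fixed, we abbreviate $\langle\phi\rangle=\mathbb E_D[f\phi]$. A run *succeeds* if it satisfies the relevant conditions of Definition 1.

### B.1 Proof of Lemma 3

We use the algorithm at accuracy $\epsilon=\beta/8$. Write $T=T(\epsilon)\ge8/\beta$ and $\xi=1/(200T)$.

**The features.** Define the *silent run* from $u_0=r$ as follows. In generation $i$, draw a pool from $M(u_{i-1},\epsilon)$, and let $u_i$ be the first candidate that computes the same function as $r$. Stop if there is no such candidate, or after $g$ pools. In case (a), draw only the first pool. This process does not involve $f$ or $D$.

Let $H$ be the list of all candidates drawn. For $h\in H$, define
$$\phi_h=\tfrac18\Big(r(h-r)^2-2(1-r^2)(h-r)\Big),$$
which takes values in $[-1,1]$. Form the list consisting of $r$, $r(1-r^2)$ and all the $\phi_h$. Pad it with zero functions to length $gp+2\le2T^2$. Let $\Phi_r$ be the law of a uniformly chosen entry of this random list.

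Fix $f$ and $D$ as in the lemma, with $\mathbb E_D[1-r^2]\ge\beta$. Suppose for a contradiction that
$$\mathrm{cor}_{f,D}(\Phi_r)<\frac{\xi}{200T^2}=\frac1{40000T^3}.$$
The sum of $|\langle\phi\rangle|$ over the list then has expectation less than $\xi/100$. By Markov's inequality, the event
$$G=\big\{|\langle\phi\rangle|\le\xi\text{ for every }\phi\text{ in the list}\big\}$$
has probability at least $0.99$. The first two entries are not random, so $|\langle r\rangle|\le\xi$ and $|\langle r(1-r^2)\rangle|\le\xi$.

**Two reweighted problems.** For $\sigma\in\{-1,1\}$, define
$$D_\sigma(x)=\frac{D(x)\big(1+\sigma f(x)r(x)\big)}{Z_\sigma},\qquad Z_\sigma=1+\sigma\langle r\rangle\in[\tfrac12,2].$$
Let $L_\sigma$ be the loss for target $\sigma f$ and distribution $D_\sigma$. For $y\in\{-1,1\}$ we have $(1+yr)(y-r)=y(1-r^2)$, and therefore
$$(1+yr)(y-r)^2=(1-r^2)-y\,r(1-r^2),$$
$$(1+yr)\big((y-h)^2-(y-r)^2\big)=(h-r)^2+8y\,\phi_h .$$
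Substitute $y=\sigma f(x)$ and take expectations under $D$. The first identity gives
$$L_\sigma(r)\ge\frac{\beta-\xi}{2}>\epsilon,\tag{2}$$
and the second gives
$$Z_\sigma\big(L_\sigma(h)-L_\sigma(r)\big)=\mathbb E_D\big[(h-r)^2\big]+8\sigma\langle\phi_h\rangle.\tag{3}$$

**Case (a).** Run the algorithm from $r$ on $(f,D_1)$, with $H$ as its first pool. On $G$, Eq. (3) shows that every candidate satisfies
$$L_1(h)\ge L_1(r)-16\xi>L_1(r)-1/T\ge L_1(r)-\lambda.$$
By Eq. (2), the first generation was required to gain $\lambda$. So the run fails with probability at least $0.99>\epsilon$, a contradiction.

**Case (b).** Call $h$ *close* if $\mathbb E_D[(h-r)^2]\le8\xi$. This notion does not depend on $\sigma$. On $G$, Eq. (3) implies the following for every $h\in H$ and both values of $\sigma$:

- If $h$ is close, then $|L_\sigma(h)-L_\sigma(r)|\le32\xi<t/2$.
- If $h$ is not close, then $L_\sigma(h)>L_\sigma(r)$.

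Since $-f\in C$, the algorithm's guarantee applies to both problems $(\sigma f,D_\sigma)$, started from $r$. We couple the two runs with the silent run. A run uses the silent run's $i$-th pool if its survivors so far are $u_1,\dots,u_{i-1}$, and draws fresh pools otherwise. Its examples are drawn independently of the pools. Each run then has the correct law.

With probability at least $1-0.01-0.02-2\epsilon>0$, the event $G$ holds, both runs are accurate, and both succeed. Fix such an outcome.

Suppose that a run has followed the silent run up to $u_{i-1}$, which computes the same function as $r$. All close candidates in the $i$-th pool are neutral. By monotonicity, the survivor is close. It is therefore not beneficial, so it is the first neutral candidate, and hence *the first close candidate* of the pool. Candidates that compute the same function as $r$ are close. So if the survivor computes that function, it is $u_i$.

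By induction, both runs follow the silent run until the first close candidate of some pool is an $h$ that computes a function different from $r$. At that point, both runs move to $h$. This must happen within $g$ generations, by Eq. (2) and the success of the runs. Monotonicity gives $L_\sigma(h)\le L_\sigma(r)$ for both $\sigma$. Summing Eq. (3) over $\sigma$, we obtain
$$2\,\mathbb E_D\big[(h-r)^2\big]\le0 .$$
This is impossible, since $D$ has full support and $h$ differs from $r$. ∎

### B.2 Proof of Theorem 1

We use the algorithm at accuracy $1/8$, and set $\beta=1/(10T_0)$. Thus $T(\beta/8)=T_1\ge80T_0$.

Fix any $u_0\in R$. Define the *blind run* by drawing the $i$-th pool from $M(u_{i-1},1/8)$, and letting $u_i$ be its first candidate. Draw $g$ pools in case (b), and one pool in case (a). Let $H_0$ be the list consisting of $u_0$ and all the candidates, so that $|H_0|\le2T_0^2$.

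To sample from $\Phi$, draw a blind run and a uniform entry $h$ of $H_0$. With probability $1/2$ output $h$. Otherwise output a sample from the distribution $\Phi_h$ of Lemma 3, for the above $\beta$. In case (a), this involves only two pools of mutations, so $\Phi$ is efficient whenever the algorithm is.

Fix $f\in C$ and $D$ of full support. Call $h$ *flat* if $|\langle h\rangle|<\beta$ and $\mathbb E_D[1-h^2]<\beta$. By Eq. (1), a flat hypothesis has loss in $(2-3\beta,\,2+2\beta)$. In particular its loss exceeds $1$, and the losses of two flat hypotheses differ by less than $5\beta=1/(2T_0)$.

We claim that with probability at least $1/2$, some entry of $H_0$ is not flat. Run the algorithm from $u_0$ on $(f,D)$, using the blind run's pools for as long as the two runs agree. Suppose that all entries are flat.

- In case (a), the first generation gains less than $1/T_0\le\lambda$, so the run fails.
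- In case (b), if the run is accurate, then by induction every candidate is neutral and the run coincides with the blind run. It ends with loss greater than $1$, and fails.

So all entries are flat with probability at most $1/8+0.01$, which proves the claim.

If $h$ is not flat, then either $|\langle h\rangle|\ge\beta$, or Lemma 3 gives $\mathrm{cor}_{f,D}(\Phi_h)\ge1/(40000T_1^3)$. The second bound is the smaller one. Therefore
$$\mathrm{cor}_{f,D}(\Phi)\ \ge\ \frac12\cdot\frac1{2T_0^2}\cdot\frac12\cdot\frac1{40000T_1^3}\ \ge\ \frac1{50\,T_1^5},$$
where we used $T_0\le T_1/80$. The left side is continuous in $D$, so the bound holds for all $D$. Lemma 2 completes the proof. ∎

### B.3 Proof of Theorem 2

The classes $C$ and $C\cup(-C)$ have the same margin and the same feature correlations. Theorem 1 therefore shows that each of conditions 2 and 3 implies condition 1. It also gives the "only if" part of the last statement. By Lemma 2, it remains to construct an algorithm from a feature distribution with $\mathrm{cor}_C(\Phi)\ge\gamma>0$. We may take $\gamma$ and $\epsilon$ to be rational.

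Let $R$ consist of all finite sequences of updates $r\mapsto\mathrm{clip}(r+a\phi)$, starting from the zero function. Here $a$ is rational, $\phi$ is in the support of $\Phi$, and $\mathrm{clip}$ truncates to $[-1,1]$. This set does not depend on $\epsilon$. Put $\theta=\epsilon\gamma/4$, and let $M_0(r)=\mathrm{clip}(r\pm\theta\phi)$, with a uniform sign and $\phi\sim\Phi$.

Suppose that $L(r)>\epsilon$. Then $Z=\mathbb E_D|f-r|\ge\epsilon/2$. Let $D'$ be proportional to $D\cdot|f-r|$. Since $f-r=f|f-r|$, we have
$$\mathbb E_D[(f-r)\phi]=Z\,\mathbb E_{D'}[f\phi].$$
As $\mathrm{cor}_{f,D'}(\Phi)\ge\gamma$, with probability at least $\gamma/2$ we have $|\mathbb E_{D'}[f\phi]|\ge\gamma/2$, and hence $|\mathbb E_D[(f-r)\phi]|\ge\theta$. With the right sign, the update then lowers the loss by at least $2\theta^2-\theta^2=\theta^2$. Clipping can only lower it further.

This happens with probability at least $\gamma/4\ge\theta^2$, so Lemma 1 applies with $\eta=\theta^2$. The same argument covers the targets in $-C$, and the algorithm is efficient when $\Phi$ is. ∎

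### B.4 Proof of Lemma 4

Set $\alpha=\epsilon\eta/4$ and $N=\lceil32/(\epsilon\eta)\rceil$. A representation in $R_\epsilon$ consists of a state $z$ and an ordered list of $N$ patches, taken from any states of the search. The list defines a classifier $c$: the value $c(x)$ is the label of the first patch containing $x$, or $1$ if there is none. The representation computes
$$r=(1-\alpha\psi_z)\,c .$$

The map $M_0$ chooses uniformly among the following moves, of which there are at most $K(N+1)$:

- Replace $z$ by one of its neighbors.
- Put a patch of $z$ at the front of the list, and delete one of the $N$ old patches.

The pointwise loss is $(2-\alpha\psi_z)^2$ where $c\ne f$, and $\alpha^2\psi_z^2$ elsewhere. Hence
$$L(r)=4\,\mathbb E_D\big[\mathbf 1_{c\ne f}\,(1-\alpha\psi_z)\big]+\alpha^2\,\mathbb E_D[\psi_z^2].\tag{4}$$

Suppose that $L(r)>\epsilon$, and let $e=\mathbb P_D[c\ne f]$. Since $\alpha^2\le\epsilon/2$, Eq. (4) gives $e\ge\epsilon/8$. Apply Definition 3 with $\mu$ equal to $D$ conditioned on $c\ne f$.

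If (i) holds, moving to $z'$ lowers the loss by at least
$$4\alpha e\eta-\alpha^2\ \ge\ \alpha\epsilon\eta/2-\alpha^2=\alpha^2 .$$

If (ii) holds, putting the valid patch in front corrects all the mistakes in $S$ and creates none. This lowers the loss by at least $4(1-\alpha)e\eta\ge3\epsilon\eta/8$. For each old patch, consider the points for which it is now the first patch containing them. These $N$ sets are disjoint, so one of them has $D$-measure at most $1/N$. Deleting the corresponding patch changes $c$ only on that set, and raises the loss by at most $4/N\le\epsilon\eta/8$. The net gain is at least $\epsilon\eta/4\ge\alpha^2$.

In both cases, some move gains $\alpha^2$. The result follows from Lemma 1 with parameter $\min\{\alpha^2,\,1/(K(N+1))\}$. ∎

### B.5 Proof of Theorem 3

We construct an $(\eta,4n+2)$-patch search with $\eta=1/(4(n+1))$. The states are the subcubes $Q\subseteq\{0,1\}^n$. If $Q$ fixes $k$ variables, its score is
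$$\psi_Q(x)=\frac12\Big(\mathbf 1_{x\in Q}+\frac k{n+1}\Big).$$
A *half* of $Q$ is a subcube obtained by fixing one more variable. The neighbors of $Q$ are its halves and the whole cube. Its patches are $Q$ and its halves, each with either label.

Fix a decision list $f$, a distribution $\mu$ and a state $Q$. There are three cases.

1. Suppose that $\mu(Q)\le2\eta$. Then $\mu(\psi_Q)\le\frac12(2\eta+1-4\eta)=\frac12-\eta$. The whole cube has score $\frac12$, so (i) holds.

2. Suppose that $\mu(Q)>2\eta$ and $f$ is constant on $Q$. Then (ii) holds with $S=Q$.

3. Suppose that $f$ is not constant on $Q$. Then some literal of $f$ is not identically false on $Q$, and the first such literal is not identically true on $Q$ either. It defines a half $Q'$ on which $f$ is constant. If $\mu(Q')\ge\eta$, then (ii) holds. Otherwise, moving to the other half $Q\setminus Q'$ raises the expected score by at least $\frac12(4\eta-\eta)\ge\eta$, so (i) holds.

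Lemma 4 now applies. All scores, neighbors and patches are computable in polynomial time, and a representation consists of $O(n/\epsilon)$ subcubes and labels. So the algorithm is efficient. ∎

### B.6 Proof of Theorem 4

We first observe that for every distribution $\mu$ there are $J=\lfloor\rho^{-1}\ln|C|\rfloor+1$ patches, each of $\mu$-measure at least $\rho$, such that every $f\in C$ has a valid patch among them. To find them, apply the rectangle property repeatedly, with $\nu$ uniform on the targets not yet covered. After $J$ rounds, at most $|C|e^{-\rho J}<1$ targets remain.

Set
$$\theta=\frac\rho2,\qquad m=\Big\lceil\frac{4\ln|X|}{\theta^2}\Big\rceil,\qquad B=\theta m+\ln|X|,\qquad \eta=\frac{\theta^2}{4B}\le\theta .$$
A state is a tuple $z=(S_1,\dots,S_m)$ of subsets of $X$. It defines
$$u=\theta\sum_{j=1}^m\mathbf 1_{S_j},\qquad \mu_z(x)=\frac{e^{-u(x)}}{\sum_{x'}e^{-u(x')}},\qquad \psi_z=1+\frac{\ln\mu_z}{B}.$$
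Since $-B\le\ln\mu_z\le0$, the score lies in $[0,1]$. The patches of $z$ are the $J$ patches constructed above for $\mu_z$. Its neighbors are obtained by replacing one $S_j$ with the set of one of these patches. We show that this is an $(\eta,mJ)$-patch search.

Fix $f$, $\mu$ and $z$, and let $(S,b)$ be a patch of $z$ that is valid for $f$. If $\mu(S)\ge\theta$, then (ii) holds. So assume that $\mu(S)<\theta$, in which case $\mu_z(S)-\mu(S)>\theta$.

Let $z_j$ be the state in which $S$ replaces $S_j$. This adds to $u$ the function $v_j=\theta(\mathbf 1_S-\mathbf 1_{S_j})$, which takes values in $[-\theta,\theta]$. By Hoeffding's lemma,
$$\mu(\ln\mu_{z_j})-\mu(\ln\mu_z)=-\mu(v_j)-\ln\mu_z(e^{-v_j})\ \ge\ \mu_z(v_j)-\mu(v_j)-\frac{\theta^2}2.\tag{5}$$

The entropy of $\mu_z$ equals $\mu_z(u)+\ln\sum_xe^{-u(x)}$. This is at least $\mu_z(u)-\min_xu(x)$, and at most $\ln|X|$. Hence
$$\mu_z(u)-\mu(u)\le\ln|X| .$$

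The average of the $v_j$ is $\theta\mathbf 1_S-u/m$. So the average over $j$ of the right side of Eq. (5) is at least
$$\theta^2-\frac{\ln|X|}m-\frac{\theta^2}2\ \ge\ \frac{\theta^2}4 .$$
It follows that some $j$ satisfies $\mu(\psi_{z_j})\ge\mu(\psi_z)+\eta$, and (i) holds. Lemma 4 completes the proof. ∎
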